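\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{\Large\bf Detecting and Localizing Anomalous Cliques at the Square-Root Threshold without a Network Model}
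\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
We study the detection and localization of a planted clique in a network whose distribution is unknown. In this situation the egonet method of Bhadra and Sengupta needs a low-rank model, and a clique that exceeds the square root of the maximum expected degree by a power of $\log n$. We give a polynomial-time method that needs neither. It returns a short list of cliques containing the planted one, whatever the network outside the clique may be. Suppose that the edges leaving the clique have unknown probabilities at most $1-q$. For fixed $q$, the required clique size is a constant times the square root of the average expected degree of the clique nodes. For general $q$, a size of order $\sqrt{n/q}+q^{-1}\log(2/q)$ suffices. In the independent-edge model this also improves the guarantees available from semirandom clique algorithms, polynomially so when $q$ is polynomially small. The result extends to dependent edges under a second-moment condition, and under that condition the square-root threshold is statistically optimal for short lists. The main tool is a semidefinite program with a log-determinant regularizer, which we analyze by leaving out the entire clique.

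\section{Introduction}\label{sec:intro}

Suppose that a group of nodes has been made fully connected by a mechanism that does not act on the rest of a network. Following \citet{BS}, we call the task of deciding whether such a clique is present \textit{detection}, and the task of naming its members \textit{localization}. In their formulation the $n\times n$ adjacency matrix $A$ has independent entries above the diagonal, and one tests
\begin{equation}\label{hyp}
\begin{split}
H_0:\ &A_{ij}\sim\text{Bernoulli}(P_{ij})\text{ for all }i<j,\quad\text{against}\\
H_1:\ &\text{the same, except that }A_{ij}=1\text{ for all distinct }i,j\in S.
\end{split}
\end{equation}
Here $P$ belongs to a given class $\mathcal P$, and $S$ is an unknown set of $k$ nodes. We call the pairs in $S\times S^c$ the \textit{cut}, and the subgraph on $S^c$ the \textit{background}.

The benchmark is the \ER\ model with $P_{ij}=1/2$. There, \citet{AKS} localize cliques of size $C\sqrt n$ in polynomial time, and they reduce $C$ by passing to the common neighbors of a few nodes. \citet{FKr} reach the same order after arbitrary deletions of non-clique edges, which covers every $P$ whose entries are \textit{all} at most $1/2$. No polynomial-time method is known for $k=o(\sqrt n)$. At edge probability $1-q$ with $q$ small, the corresponding scale is $\sqrt{n/q}$. Sum-of-squares lower bounds give evidence for both barriers \citep{BHKKMP,JPRTX}.

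For inhomogeneous networks, \citet{BCHV} obtained detection limits using scan tests that are not computationally efficient. \citet{BS} proposed an efficient method that counts the edges in each egonet and subtracts their estimated expectation. For unknown $P$, their theorems cover the \ER, Chung--Lu and random dot product graph (RDPG) models. With $\delta(P)$ denoting the maximum expected degree, they require at least $k\gg\sqrt{\delta(P)}(\log n)^{1/4}$ in the first two models and $k\gg\sqrt{\delta(P)\log n}$ in the third. They also need an upper bound on the strength of the clique, since a strong clique corrupts the estimate of $P$. The RDPG results have further spectral conditions.

When the background is unrestricted, it may contain many other cliques, and the natural goal is a list of $O(n/k)$ cliques that includes $S$. The best guarantees we know for this problem come from the semirandom model of \citet{FK}. After work of \citet{CSV}, \citet{MMT} treated cut probabilities at most $1-q$. They obtained approximate localization at $k\ge Cn^{2/3}q^{-1/3}$, and a list containing $S$ at $k\ge Cn^{2/3}/q$. For $q=1/2$, \citet{BKS} reached $k\ge n^{1/2+\eta}$ in time $n^{O(1/\eta)}$. When every cut probability is exactly $1/2$, \citet{BBKS} reached $C\sqrt n\log^2n$ and \citet{GW} reached $C\sqrt{n\log n}$. These authors allow the background to be chosen after seeing the cut, which is more than \eqref{hyp} requires. \citet{BKS} note that the problem is easier without such adaptivity, but we know of no result that attains the homogeneous benchmark with an unrestricted background in \eqref{hyp}.

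Our main contribution is a method that does so, and that never estimates $P$. Its guarantee has the following features.
\begin{enumerate}
\item The background is arbitrary, and there is no upper bound on $k$.
\item If the cut probabilities are bounded away from one, then $k\ge C\sqrt{\bar\delta_S}$ suffices as $k\to\infty$. Here $\bar\delta_S\le\delta(P)$ is the average expected number of outside neighbors of a clique node. There is no logarithmic factor.
\item If the cut probabilities are at most $1-q$, then $k\ge C(\sqrt{n/q}+q^{-1}\log(2/q))$ suffices, for every $q$.
\item The edges need not be independent. A second-moment condition on the cut is enough, and an adversary may then delete any cut edges. Under this condition no procedure, efficient or not, can produce a list of size $O(n/k)$ at a smaller order of $k$.
\end{enumerate}
We also allow a limited amount of adaptivity in the background. We do not settle the fully adaptive semirandom problem at $k=O(\sqrt n)$.

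The method builds on several earlier ideas. We start from the ``crude'' semidefinite program of \citet{MMT}, and from their comparison with a solution that places $S$ in a new direction. We add a log-determinant regularizer, whose stability was used in online learning by \citet{Chr} and \citet{ACLR}. Leave-one-out analyses of clustering programs appear in \citet{ZC}, and a symmetrization bound related to ours appears in \citet{GW}. Our last step is a weighted form of the matching step of \citet{FK}, written as the linear program of \citet{NT}. Our use of egonets is the device of \citet{AKS}. The new step is a proof that the regularizer prevents the background part of the solution from adapting to the cut. This is what lowers $n^{2/3}$ to $n^{1/2}$.

Section \ref{sec:method} describes the method, and Section \ref{sec:theory} states its guarantees. Section \ref{sec:discussion} discusses limitations. All proofs are in the appendix.

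\textit{Notations:} We write $[n]=\{1,\dots,n\}$, and $\triangle$ for symmetric difference. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $X_+$ is $X$ with its negative eigenvalues replaced by zero. The norm $\|\cdot\|$ is the Euclidean or the operator norm. For $T\subseteq[n]$, let $\cN_T$ be the set of nodes outside $T$ that are adjacent to all of $T$, so that $\cN_\emptyset=[n]$. We call the subgraph on $\cN_T$ the \textit{egonet} of $T$. In theorems and proofs, $C$ and $c$ are positive absolute constants.

\section{The regularized egonet method}\label{sec:method}

Let $G$ be a graph with node set $V$, and let $\ell\ge1$ be a guess for the clique size. Define $\cX_\ell(G)$ as the set of symmetric $V\times V$ matrices $X$ such that
\begin{gather*}
X\succeq0,\qquad X_{ij}\ge0,\qquad X_{ii}\le1,\qquad \sum_jX_{ij}\le\ell,\\
X_{ij}=0\ \text{ whenever $i\ne j$ are non-adjacent.}
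\end{gather*}
For a constant $\eps\in(0,1)$, we solve
\begin{equation}\label{sdp}
\max_{X\in\cX_\ell(G)}\ f(X),\qquad f(X)=\sum_{i,j}X_{ij}+\lambda\log\det(I+X),\qquad \lambda=\eps\ell .
\end{equation}
By a \textit{solution} we mean a feasible $X$ whose value is within $\eps$ of the maximum. Given a solution, node $i$ proposes the set
\begin{equation}\label{Ui}
U_i=\{j\in V:X_{ij}\ge1/2\}.
\end{equation}

To motivate \eqref{sdp}, take cut probability $1/2$, and let $h_i$ be the $\pm1$ adjacency vector from $i\in S$ to $S^c$. Let $W$ be the background block of $X$. Node $i$ earns $k$ by joining the other clique nodes, and at most $(h_i^\top Wh_i)^{1/2}$ from the background. If $W$ were independent of $h_i$, the latter would be about $\sqrt{\tr W}\le\sqrt n$, so the clique would win for $k\ge C\sqrt n$. The difficulty is that the optimizer can align $W$ with the vectors $h_i$. To benefit most clique nodes, it must inflate $W$ in about $k$ directions, relative to the solution for the background alone. The regularizer charges about $\lambda$ for each such direction, and the charge grows linearly with the inflation factor. The benefit grows only as its square root. In contrast, joining the clique nodes together costs at most $\lambda k=\eps\ell k$ in the regularizer.

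\subsection{From a proposal to a clique}

Given a nonempty proposal $U$, let $V_U$ be the set of $j\in V$ that have at most $|U|/10$ non-neighbors in $U\setminus\{j\}$. Put
\[
w=1+\frac{10\,|V_U\setminus U|}{|U|},\qquad
w_j=\begin{cases}w,&j\in V_U\cap U,\\ 1,&j\in V_U\setminus U.\end{cases}
\]
We solve the linear program
\begin{equation}\label{lp}
\max_{x\in[0,1]^{V_U}}\ \sum_jw_jx_j\quad\text{subject to}\quad x_i+x_j\le1\ \text{ for all non-adjacent }i\ne j,
\end{equation}
and set $K(U)=\{j:x_j=1\}$. This set is always a clique. We put $K(\emptyset)=\emptyset$. Algorithm \ref{alg} applies both programs to the egonets of $t$ nodes. The basic version is $t=0$, which works on the whole network.

\begin{algorithm}[ht]
\caption{Regularized egonet algorithm}\label{alg}
\begin{algorithmic}[1]
\Require adjacency matrix $A$, integer $t\ge0$
\State $\eps\gets1/2000$, $\cL_t\gets\emptyset$
\For{each clique $T$ of size $t$ and each $\ell\in\{1,2,4,\dots\}$ with $\ell<2n$}
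\State compute a solution $X$ of \eqref{sdp} on the egonet of $T$
\State compute $K(U_i)$ for each $i\in\cN_T$
\For{each $K$ with $|K|\le\ell$ that equals $K(U_i)$ for more than $\ell/4$ nodes $i$}
\State add $T\cup K$ to $\cL_t$
\EndFor
\EndFor
\State \Return $\cL_t$
\end{algorithmic}
\end{algorithm}

The function $f$ is concave, with polynomially bounded gradient on $\cX_\ell(G)$. In the coordinates that are not forced to vanish, $\cX_\ell(G)$ lies in the unit cube. By diagonal dominance, it contains the cube of half-width $1/(8n)$ around $I/2+A_G/(8n)$, where $A_G$ is the adjacency matrix of $G$. The ellipsoid method therefore finds a solution in polynomial time \citep{GLS}, and Algorithm \ref{alg} runs in time $n^{t+O(1)}$.

For $t=0$, scale $\ell$ contributes at most $4n/\ell$ cliques, each of size at most $\ell$. Summing over the scales $\ell\ge k$ shows that, for every network and every $k\ge1$,
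\begin{equation}\label{listsize}
|\{K\in\cL_0:|K|\ge k\}|\le 8n/k .
\end{equation}

\section{Theoretical results}\label{sec:theory}

We first state the results for general networks. We then specialize them to \eqref{hyp}, allow some adaptivity, and give a lower bound.

\subsection{General networks}

Let $S$ be a fixed set of $k$ nodes that forms a clique. We assume that there are numbers $r_j\ge0$ for $j\in S^c$, a $\sigma$-field $\cF$ with respect to which the background is measurable, and random vectors $h_i\in\real^{S^c}$ for $i\in S$, such that:
\begin{itemize}
\item[(A1)] $h_{ij}\ge1$ whenever $A_{ij}=1$;
\item[(A2)] given $\cF$, the vectors $h_i$ are independent and have mean zero;
\item[(A3)] $k^{-1}\sum_{i\in S}\EE(h_ih_i^\top\mid\cF)\preceq\diag(r)$.
\end{itemize}
These objects may live on an enlarged probability space, and the algorithm knows none of them. Only when $t\ge1$ do we also need:
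\begin{itemize}
\item[(A4)] given $\cF$, the pairs $\big(h_i,(A_{ij})_{j\in S^c}\big)$, $i\in S$, are independent.
\end{itemize}

\begin{remark}\label{rem:examples}
Under $H_1$ in \eqref{hyp}, with $P_{ij}<1$ on the cut, (A1)--(A4) hold with
\begin{equation}\label{odds}
h_{ij}=\frac{A_{ij}-P_{ij}}{1-P_{ij}},\qquad r_j=\frac1k\sum_{i\in S}\frac{P_{ij}}{1-P_{ij}} .
\end{equation}
Thus $r_j$ is the average odds of an edge between $j$ and the clique. Conditions (A1)--(A3) survive the deletion of cut edges by an adversary who sees the whole network.

They also hold for any dependent network in which each cut edge has conditional probability at most $P_{ij}<1$, given the background and the other cut edges. To see this, generate the cut edges one at a time given the background, by comparing independent uniform variables $u_{ij}$ with the successive conditional probabilities. These probabilities are at most $P_{ij}$, so $A_{ij}\le1\{u_{ij}\le P_{ij}\}$, and we use the latter indicators in \eqref{odds}. This covers exponential random graph models with bounded change statistics, with no mixing assumption.
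\end{remark}

\begin{theorem}\label{thm:approx}
(Approximate localization) Assume (A1)--(A3). Let $\eps\in(0,1)$ and $k\le\ell<2k$, and suppose that
\begin{equation}\label{cond:approx}
k\ge50\,\eps^{-3/2}\Big(\sum_{j\in S^c}r_j\Big)^{1/2}.
\end{equation}
Then, with probability at least $1-e^{-\eps^2k/18}$, every solution of \eqref{sdp} on the whole network satisfies
\[
\frac1k\sum_{i\in S}|U_i\triangle S|\le10\,\eps k .
\]
\end{theorem}

For exact localization, define
\[
\rho=\max\{1,\max_jr_j\},\qquad
r_j^+=\begin{cases}r_j,&r_j\le1,\\ \rho,&r_j>1,\end{cases}\qquad
\Delta_t=\sum_{j\in S^c}r_j^+\Big(\frac{r_j}{1+r_j}\Big)^t .
\]
If the $r_j$ are all equal, or all at most one, then $\Delta_0=\sum_jr_j$. The following is our main result.

\begin{theorem}\label{thm:main}
(Exact localization) Assume (A1)--(A3), and also (A4) if $t\ge1$. If
\begin{equation}\label{cond:main}
k\ge C\Big(\sqrt{\Delta_t}+\rho\log(2\rho)+t\Big),
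\end{equation}
then
\[
\PP(S\in\cL_t)\ge1-C\exp\Big(-\frac{ck}{\rho+t}\Big).
\]
For $t=0$, with the same probability, $K(U_i)=S$ for at least $0.9k$ nodes $i\in S$ at the scale $\ell\in[k,2k)$.
\end{theorem}

Neither \eqref{cond:main} nor the error probability involves $n$. If several disjoint cliques are planted, the theorem can be applied to each, with the others treated as background.

\subsection{Independent edges with unknown \texorpdfstring{$P$}{P}}

Return to \eqref{hyp}. Suppose that $P_{ij}\le p$ on the cut, where $p\in(0,1)$ may depend on $n$. The other entries of $P$ are arbitrary. Put
\[
q=1-p,\qquad\bar\delta_S=\frac1k\sum_{i\in S}\sum_{j\in S^c}P_{ij},\qquad
\beta=C\exp\Big(-\frac{ck}{t+1/q}\Big).
\]
The condition on the clique size is
\begin{equation}\label{cond:ind}
k\ge C\left(\sqrt{p^t\min\Big\{\frac{np}{q},\frac{\bar\delta_S}{q^2}\Big\}}+\frac1q\log\frac2q+t\right).
\end{equation}

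Finding a clique requires no null model, but calling it anomalous does. Let $\bar P_{ij}\le1$ be known upper bounds for $P_{ij}$, valid for all $P\in\mathcal P$. Define
\[
\mathcal I(K)=\sum_{i<j:\ i,j\in K}\log(1/\bar P_{ij}).
\]
We reject $H_0$ if some $K\in\cL_t$ with $|K|\ge2$ has $\mathcal I(K)\ge2|K|\log n$.

\begin{theorem}\label{thm:detect}
(Detection) Under $H_0$, the test rejects with probability at most $n^{-2}$, for every $P\in\mathcal P$. Under $H_1$, if \eqref{cond:ind} holds and $\mathcal I(S)\ge2k\log n$, it rejects with probability at least $1-\beta$.
\end{theorem}

For the class of all matrices with entries at most $p$, the condition on $\mathcal I(S)$ reads $k\ge1+4\log n/\log(1/p)$. For fixed $p$, this is about twice the size of the cliques that arise by chance in the \ER\ model \citep{Mat}.

\begin{theorem}\label{thm:local}
(Localization) Under $H_1$, if \eqref{cond:ind} holds, then $\PP(S\in\cL_t)\ge1-\beta$. Suppose in addition that all entries of $P$ are at most $p$ and that $k\ge1+6\log n/\log(1/p)$. Then $S$ is the unique largest member of $\cL_t$ with probability at least $1-\beta-2/n$.
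\end{theorem}

\begin{remark}
Let $p$ be bounded away from one and let $k\to\infty$. With $t=0$, condition \eqref{cond:ind} asks for a constant multiple of $\sqrt{\bar\delta_S}$. Ordinary egonets ($t=1$) reduce this to $\sqrt{p\bar\delta_S}$, which is a polynomial gain if $p$ is polynomially small. For every fixed $a>0$, a fixed $t$ handles $k\ge a\sqrt{\bar\delta_S}$ in polynomial time.
\end{remark}

\subsection{Backgrounds that depend on the cut}

\begin{theorem}\label{thm:adapt}
(Localization with limited adaptivity) Let $\mathcal G$ be a fixed family of graphs on $S^c$ with $\log|\mathcal G|\le cq^2k^2$. Draw the cut as in \eqref{hyp}, with probabilities at most $p=1-q$. An adversary who sees the cut then chooses the background from $\mathcal G$ and deletes any cut edges. If \eqref{cond:ind} holds with $t=0$, then $\PP(S\in\cL_0)\ge1-Ce^{-cqk}$.
\end{theorem}

For $p=1/2$ and $k\ge C\sqrt n$, the family may have $2^n$ members. For instance, the adversary may assign the community labels of a two-block background after seeing the cut.

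\subsection{A lower bound}

Consider the networks that satisfy (A1)--(A3) with $r_j=1$ for all $j$. This class contains the planted \ER\ model at density $1/2$. By Theorem \ref{thm:main} and \eqref{listsize}, a list of at most $8n/k$ cliques suffices when $k\ge C\sqrt n$. The order $\sqrt n$ cannot be lowered, even with unlimited computation.

\begin{theorem}\label{thm:lower}
(Optimality) Fix an integer $L\ge2$ and a number $B>0$. Let $n=8L\kappa^2$, where the integer $\kappa$ tends to infinity. There is a joint distribution of $(S,A)$ with $\kappa/2\le|S|\le2\kappa$ such that, given $S$, conditions (A1)--(A4) hold with $r_j=1$. For this distribution, every procedure that maps $A$ to a list $\cL$ of at most $Bn/\kappa$ sets has
\[
\PP(S\in\cL)\le B/L+o(1).
\]
\end{theorem}

The proof follows the idea of \citet{Ste} of placing each node in many indistinguishable cliques. It uses dependent edges, so it is a statement about the second-moment class. For independent edges the evidence for optimality is computational, as described in Section \ref{sec:intro}.

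\subsection{Summary}

Table \ref{tab} compares sufficient clique sizes in the model \eqref{hyp} with unknown $P$.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
\hline
Setting & Earlier guarantee & This paper\\
\hline
Chung--Lu & $\sqrt{\delta(P)}(\log n)^{1/4+\eta}$ \ (a) & $\sqrt{p^t\bar\delta_S}+\log n/\log(1/p)+1$\\
RDPG & $\sqrt{\delta(P)}(\log n)^{1/2+\eta}$ \ (a) & $\sqrt{p^t\bar\delta_S}+\log n/\log(1/p)+1$\\
\hline
Cut probabilities $=1/2$ & $\sqrt{n\log n}$ \ (b) & $\sqrt n$\\
Cut probabilities $\le1/2$ & $n^{1/2+\eta}$ \ (c) & $\sqrt n$\\
Cut probabilities $\le1-q$, approximate & $n^{2/3}q^{-1/3}$ \ (d) & $\sqrt{n/q}$\\
Cut probabilities $\le1-q$, exact & $n^{2/3}/q$ \ (d) & $\sqrt{n/q}+q^{-1}\log(2/q)$\\
\hline
\end{tabular}
\caption{\small Sufficient clique sizes up to constants, for $k\to\infty$ and fixed $t\ge0$, $\eta>0$. In the first two rows all entries of $P$ are at most $p$, with $p$ bounded away from one, and a single clique is returned. In the other rows the background is arbitrary and a list is returned. Sources: (a) \citet{BS}, (b) \citet{GW}, (c) \citet{BKS}, (d) \citet{MMT}. Results (b)--(d) also allow a fully adaptive background. \citet{BKS} and \citet{BBKS} improve (d) in their respective models when $q$ is at least a small negative power of $n$.}
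\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

Egonet counts must be centered, and centering requires a model for the whole network. The program \eqref{sdp} avoids this step. Its success is governed by the fluctuations of the edges leaving the clique, and an arbitrary unknown background costs only a constant factor relative to the homogeneous benchmark.

The results have several limitations. The constants are large and have not been optimized, the method is slower than counting edges in egonets, and we report no experiments. The guarantees weaken when cut probabilities approach one. They also make no use of a known $P$, so they do not contain every case of the known-$P$ theorems of \citet{BS}. Finally, at $k=C\sqrt n$, Theorem \ref{thm:adapt} lets the background depend on about $n$ bits of information about the cut, while the cut contains about $n^{3/2}$ bits. Our argument does not reach the fully adaptive case.

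\section{Appendix}

We collect the probability inequalities that we use; see \citet[Chapters 2, 6 and 11]{BLM}.

\begin{lemma}\label{lem:mcd}
(Bounded differences) If a function $\Psi$ of $k$ independent variables changes by at most $d$ when one variable is changed, then $\PP(\Psi>\EE\Psi+s)\le\exp(-2s^2/(kd^2))$ for $s>0$.
\end{lemma}

\begin{lemma}\label{lem:sym}
(Symmetrization and contraction) Let $h_i$ be independent square-integrable random vectors, let $\sigma_i$ be independent uniform signs that are independent of them, and let $\mathcal B$ be a compact set. Then
\[
\EE\sup_{x\in\mathcal B}\sum_i|h_i^\top x|\le\sup_{x\in\mathcal B}\sum_i\EE|h_i^\top x|+2\,\EE\sup_{x\in\mathcal B}\sum_i\sigma_ih_i^\top x .
\]
\end{lemma}

\begin{lemma}\label{lem:chernoff}
(Chernoff--Hoeffding) Let $\xi$ be a sum of $k$ independent Bernoulli variables, with $\EE\xi=k\mu$. Then $\PP(\xi\le k\mu/2)\le e^{-k\mu/8}$. For $\mu<a<1$,
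\[
\PP(\xi\ge ak)\le\Big[\Big(\frac\mu a\Big)^a\Big(\frac{1-\mu}{1-a}\Big)^{1-a}\Big]^k .
\]
\end{lemma}

\begin{lemma}\label{lem:cantelli}
(Cantelli) If $\xi$ has mean zero and variance $v$, then $\PP(\xi\ge y)\le v/(v+y^2)$ for $y>0$.
\end{lemma}

\begin{lemma}\label{lem:convex}
(Convex concentration) If $\Phi$ is a convex function of independent $[0,1]$-valued variables and is $d$-Lipschitz in the Euclidean norm, then $\PP(\Phi>\EE\Phi+s)\le\exp(-s^2/(2d^2))$ for $s>0$.
\end{lemma}

In the proofs of Theorems \ref{thm:approx} and \ref{thm:main}, all probabilities and expectations are conditional on $\cF$.

\subsection{Proof of Theorem \ref{thm:approx}}

Put $R=\diag(r)$ and $\Delta=\eps^3k^2/2500$. Condition \eqref{cond:approx} says that $\tr R\le\Delta$.

\medskip\noindent\textbf{Leaving out the clique:}
Let $\cX^0$ be the feasible set of \eqref{sdp} for the background alone, with the same $\ell$ and $\lambda$. Let $W_0$ be the exact maximizer of $f$ on $\cX^0$, and put $Z=I+W_0$. These are fixed given $\cF$. For $W\in\cX^0$, define
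\[
\Omega=Z^{-1/2}(I+W)Z^{-1/2},\qquad D(W)=\tr(\Omega-I)-\log\det\Omega\ge0 .
\]
With $J$ the all-ones matrix, we have the identity
\[
f(W)-f(W_0)=\tr\big[(J+\lambda Z^{-1})(W-W_0)\big]-\lambda D(W).
\]
The trace is the derivative of $f$ at $W_0$ in a feasible direction, so it is nonpositive. Hence
\begin{equation}\label{bregman}
f(W)\le f(W_0)-\lambda D(W)\qquad\text{for all }W\in\cX^0 .
\end{equation}

\noindent\textbf{Comparing with the planted solution:}
Let $X$ be a solution on the whole network. Write $Y$ for its $S\times S$ block, $W$ for its background block, and $b=\sum_{i\in S,\,j\in S^c}X_{ij}$. Note that $W\in\cX^0$.

The block-diagonal matrix with an all-ones block on $S$ and $W_0$ on $S^c$ is feasible, because $k\le\ell$. Its value is at least $k^2+f(W_0)$. On the other hand, Fischer's inequality gives $\det(I+X)\le\det(I+Y)\det(I+W)$, and $\log\det(I+Y)\le\tr Y\le k$. Together with \eqref{bregman}, this yields
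\[
k^2+f(W_0)-\eps\le f(X)\le\sum_{i,j\in S}Y_{ij}+2b+\lambda k+f(W_0)-\lambda D(W).
\]
All entries of $X$ lie in $[0,1]$. Therefore
\begin{equation}\label{err1}
\mathrm{Err}:=\sum_{i\in S}\sum_{j\in[n]}\big|X_{ij}-1\{j\in S\}\big|
=k^2-\sum_{i,j\in S}Y_{ij}+b\le\eps+\lambda k+3b-\lambda D(W).
\end{equation}
A cut entry $X_{ij}$ is nonnegative, and by (A1) it vanishes unless $h_{ij}\ge1$. The Cauchy--Schwarz inequality for the form $X$ now gives, for $i\in S$,
\[
\sum_{j\in S^c}X_{ij}\le\sum_{j\in S^c}X_{ij}h_{ij}\le\sqrt{X_{ii}}\sqrt{h_i^\top Wh_i}\le\sqrt{h_i^\top Wh_i}.
\]
The left side is also at most $\ell$. Since $\eps+\lambda k\le3\eps k^2$, inequality \eqref{err1} implies
\begin{equation}\label{err2}
\mathrm{Err}\le3\eps k^2+\Psi,\qquad
\Psi=\sup_{W\in\cX^0}\Big\{3\sum_{i\in S}\min\Big(\ell,\sqrt{h_i^\top Wh_i}\Big)-\lambda D(W)\Big\}.
\end{equation}
The expression in braces is negative when $D(W)>3k/\eps$. Thus
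\begin{equation}\label{Phi}
\Psi\le\Phi:=\sup\Big\{3\sum_{i\in S}\sqrt{h_i^\top Wh_i}\ :\ W\in\cX^0,\ D(W)\le3k/\eps\Big\}.
\end{equation}

\noindent\textbf{Splitting $W$:}
Fix $W$ in the range of \eqref{Phi}, and define $W'=Z^{1/2}(\Omega-2I)_+Z^{1/2}$. Since $\Omega\preceq2I+(\Omega-2I)_+$ and $(\Omega-2I)_+\preceq\Omega$, we have
\begin{equation}\label{split}
W\preceq2Z+W',\qquad 0\preceq W'\preceq I+W .
\end{equation}
For $\omega>0$ we have $\log\omega\le\min\{\omega-1,\omega/2\}$, so $\max\{\omega-2,0\}\le2(\omega-1-\log\omega)$. Summing over the eigenvalues of $\Omega$ gives $\tr(Z^{-1}W')\le2D(W)$. By \eqref{split}, the diagonal entries of $W'$ are at most $2$, so $\tr(RW')\le2\Delta$. Define the positive definite matrix
\[
M=Z^{-1}+\frac k\Delta R,
\]
which is fixed given $\cF$. The two trace bounds give
\begin{equation}\label{trace}
\tr(MW')\le2D(W)+2k\le8k/\eps .
\end{equation}
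Now set
\[
\Gamma_1=\sum_{i\in S}\sqrt{2h_i^\top Zh_i},\qquad
\Gamma_2=\sup_{x^\top Mx\le1}\ \sum_{i\in S}|h_i^\top x| .
\]
Let $g$ be a centered Gaussian vector with covariance $W'$. Taking expectations over $g$ only, and using \eqref{trace},
\[
\sum_{i\in S}\sqrt{h_i^\top W'h_i}=\sqrt{\frac\pi2}\ \EE_g\sum_{i\in S}|h_i^\top g|
\le\sqrt{\frac\pi2}\ \Gamma_2\ \EE_g\sqrt{g^\top Mg}\le2\sqrt{\frac{\pi k}\eps}\ \Gamma_2 .
\]
Combining this with the first relation in \eqref{split}, we obtain
\begin{equation}\label{PhiGamma}
\Phi\le3\Gamma_1+6\sqrt{\pi k/\eps}\ \Gamma_2 .
\end{equation}

\noindent\textbf{Bounding $\Gamma_1$:}
The diagonal entries of $Z$ are at most $2$, so $\tr(ZR)\le2\Delta$. By the Cauchy--Schwarz inequality and (A3),
\[
\EE\Gamma_1\le\Big(2k\sum_{i\in S}\EE\,h_i^\top Zh_i\Big)^{1/2}\le\big(2k^2\tr(ZR)\big)^{1/2}\le2k\sqrt\Delta .
\]

\noindent\textbf{Bounding $\Gamma_2$:}
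We apply Lemma \ref{lem:sym}. If $x^\top Mx\le1$, then $x^\top Rx\le\Delta/k$, so (A3) gives
\[
\sum_{i\in S}\EE|h_i^\top x|\le k\sqrt{x^\top Rx}\le\sqrt{k\Delta}.
\]
For the second term, $M\succeq Z^{-1}$ implies $M^{-1}\preceq Z$. Hence
\[
\EE\sup_{x^\top Mx\le1}\sum_{i\in S}\sigma_ih_i^\top x
=\EE\Big\|M^{-1/2}\sum_{i\in S}\sigma_ih_i\Big\|
\le\sqrt{k\tr(M^{-1}R)}\le\sqrt{2k\Delta}.
\]
It follows that $\EE\Gamma_2\le(1+2\sqrt2)\sqrt{k\Delta}\le4\sqrt{k\Delta}$.

\medskip\noindent\textbf{Conclusion:}
By \eqref{Phi} and \eqref{PhiGamma},
\begin{equation}\label{EPhi}
\EE\Psi\le\EE\Phi\le(6+24\sqrt\pi)\,k\sqrt{\Delta/\eps}\le50\,k\sqrt{\Delta/\eps}=\eps k^2 .
\end{equation}
Changing one vector $h_i$ changes $\Psi$ by at most $3\ell\le6k$. Lemma \ref{lem:mcd} gives $\PP(\Psi>2\eps k^2)\le e^{-\eps^2k/18}$. Outside this event, \eqref{err2} gives $\mathrm{Err}\le5\eps k^2$ for every solution. Each pair $(i,j)$ with $i\in S$ and $j\in U_i\triangle S$ contributes at least $1/2$ to $\mathrm{Err}$. Thus $\sum_{i\in S}|U_i\triangle S|\le10\eps k^2$. \qed

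\subsection{Proof of Theorem \ref{thm:main}}

Throughout, $\eps=1/2000$. Let $Y\subseteq S^c$ have size $y\ge1$, and put $r(Y)=\sum_{j\in Y}r_j$. By (A3), the variances of $\sum_{j\in Y}h_{ij}$, $i\in S$, have average at most $r(Y)$. The function $v\mapsto v/(v+y^2)$ is increasing and concave, so Lemma \ref{lem:cantelli} gives
\begin{equation}\label{cantelli}
\frac1k\sum_{i\in S}\PP\Big(\sum_{j\in Y}h_{ij}\ge y\Big)\le\frac{r(Y)}{r(Y)+y^2}.
\end{equation}
By (A1), the event on the left occurs whenever $i$ is adjacent to all of $Y$. We first prove a version of the theorem for the whole network.

\begin{lemma}\label{lem:base}
Assume (A1)--(A3) and \eqref{cond:approx}. Let $\cH\subseteq S^c$ have size $N$, and let $\theta\ge1$. Suppose that $r_j\le\theta$ on $\cH$, that $r_j\le2$ on $S^c\setminus\cH$, and that
\begin{equation}\label{cond:base}
k^2\ge132\,\theta N,\qquad k\ge48\,\theta\log(2N+2).
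\end{equation}
Then, except with probability at most
\begin{equation}\label{failure}
e^{-\eps^2k/18}+k^2(2/3)^{k/6-1}+e^{-k/(48\theta)},
\end{equation}
we have $K(U_i)=S$ for at least $0.9k$ nodes $i\in S$ at the scale $\ell\in[k,2k)$. On this event $S\in\cL_0$.
\end{lemma}

\begin{proof}
For $Y\subseteq S^c$, let $F(Y)$ be the set of nodes in $S$ that have a non-neighbor in $Y$. Note that \eqref{cond:base} implies $k>33\,\theta$.

\medskip\noindent\textbf{Nodes outside $\cH$:}
Fix $j\in S^c\setminus\cH$. The number of $i\in S$ with $h_{ij}\ge1$ is a sum of independent Bernoulli variables. By \eqref{cantelli}, its mean is $k\mu$ with $\mu\le\min\{r_j,2/3\}$. By Lemma \ref{lem:chernoff}, this number is at least $5k/6$ with probability at most
\[
\Big[\frac{6^6}{5^5}\,\mu^5(1-\mu)\Big]^{k/6}\le\mu^{k/6}\le r_j\,(2/3)^{k/6-1}.
\]
Here we used $\mu^4(1-\mu)\le16/243<5^5/6^6$. Since $\sum_jr_j\le k^2$, except with probability $k^2(2/3)^{k/6-1}$ we have
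\begin{equation}\label{light}
|F(\{j\})|>k/6\qquad\text{for all }j\in S^c\setminus\cH .
\end{equation}

\noindent\textbf{Subsets of $\cH$:}
Let $Y\subseteq\cH$ have size $1\le y\le\lceil\theta\rceil$. The number of $i\in S$ with $\sum_{j\in Y}h_{ij}<y$ is a lower bound for $|F(Y)|$. By \eqref{cantelli}, its mean is at least $ky/(\theta+y)\ge ky/(3\theta)$. By Lemma \ref{lem:chernoff}, it exceeds $ky/(6\theta)$ except with probability $e^{-ky/(24\theta)}$.

Put $z=e^{-k/(48\theta)}$, so that $z\le1/(2N+2)$. A union bound over these sets $Y$ costs at most $\sum_{y\ge1}(Nz^2)^y\le z$. Every larger subset of $\cH$ contains one of size $\lceil\theta\rceil$. Hence, except with probability $z$,
\begin{equation}\label{heavy}
|F(Y)|\ge\frac k6\min\Big\{1,\frac{|Y|}\theta\Big\}\qquad\text{for all }Y\subseteq\cH .
\end{equation}

Assume \eqref{light}, \eqref{heavy} and the conclusion of Theorem \ref{thm:approx}. The average of $|U_i\triangle S|$ over $S$ is at most $k/200$, so at least $0.9k$ nodes $i\in S$ have $|U_i\triangle S|\le k/20$. It remains to show that $K(U)=S$ for every $U$ with $|U\triangle S|\le k/20$.

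\medskip\noindent\textbf{The candidate set:}
We have $0.95k\le|U|\le1.05k$. A node of $S$ has at most $k/20\le|U|/10$ non-neighbors in $U$, so $S\subseteq V_U$. A node of $V_U\setminus S$ has at most $|U|/10+k/20<k/6$ non-neighbors in $S$. By \eqref{light}, it follows that $V_U\setminus S\subseteq\cH$. Thus $|V_U\setminus U|\le N+k/20$, and \eqref{cond:base} gives
\begin{equation}\label{wbound}
w\le2+\frac{11N}k<\frac k{6\theta}.
\end{equation}

\noindent\textbf{A weighted Hall condition:}
Write $\wt(Y)=\sum_{j\in Y}w_j$. We claim that
\begin{equation}\label{hall}
\wt(F(Y))>\wt(Y)\qquad\text{for every nonempty }Y\subseteq V_U\setminus S .
\end{equation}
If $|Y|\le\theta$, then \eqref{heavy} and \eqref{wbound} give $\wt(F(Y))\ge k|Y|/(6\theta)>w|Y|\ge\wt(Y)$. If $|Y|>\theta$, then
\[
\wt(F(Y))\ge w\big(k/6-|S\setminus U|\big),\qquad
\wt(Y)\le w|U\setminus S|+|V_U\setminus U| .
\]
The definition of $w$ gives $|V_U\setminus U|<w|U|/10\le0.105\,wk$. The difference of the two weights is therefore at least $wk(1/6-0.05-0.105)>0$. This proves \eqref{hall}.

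\medskip\noindent\textbf{Solving the linear program:}
Let $x$ be feasible for \eqref{lp}, and put $Y_s=\{j\in V_U\setminus S:x_j>s\}$. Each $i\in F(Y_s)$ has $1-x_i>s$. By \eqref{hall},
\[
\sum_{i\in S}w_i(1-x_i)\ge\int_0^1\wt(F(Y_s))\,ds\ge\int_0^1\wt(Y_s)\,ds=\sum_{j\in V_U\setminus S}w_jx_j .
\]
The second inequality is strict unless $x$ vanishes outside $S$. So the indicator of $S$ is the unique maximizer, and $K(U)=S$. Finally, $0.9k>\ell/4$ and $k\le\ell$, so Algorithm \ref{alg} adds $S$ to its list.
\end{proof}

\subsubsection*{The case $t=0$}

The function $k/\log k$ is increasing for $k\ge e$. Hence, for any absolute constant $C'$, the bound $k\ge C\rho\log(2\rho)$ with $C$ large enough implies
\begin{equation}\label{logk}
k\ge C'\rho\log k .
\end{equation}
Apply Lemma \ref{lem:base} with $\cH=\{j:r_j>1\}$ and $\theta=\rho$. Both $\sum_jr_j$ and $\rho N$ are at most $\Delta_0\le k^2/C^2$, and in particular $2N+2\le k^2$. So \eqref{cond:approx} and \eqref{cond:base} hold for large $C$. The bound \eqref{failure} is at most $Ce^{-ck/\rho}$.

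\subsubsection*{The case $t\ge1$}

\textbf{Finding a small egonet:}
For $T\subseteq S$ of size $t$, let $\Delta(T)=\sum_{j\in\cN_T\setminus S}r_j^+$. Put $p_{ij}=\PP(A_{ij}=1)$. By (A4),
\[
\EE\Delta(T)=\sum_{j\in S^c}r_j^+\prod_{i\in T}p_{ij}.
\]
By \eqref{cantelli}, $k^{-1}\sum_{i\in S}p_{ij}\le r_j/(1+r_j)$. Maclaurin's inequality says that the average of $\prod_{i\in T}p_{ij}$ over all $T$ is at most $(k^{-1}\sum_{i\in S}p_{ij})^t$. So the average of $\EE\Delta(T)$ is at most $\Delta_t$.

Let $m=\lfloor k/t\rfloor$. Averaging over all choices of $m$ disjoint $t$-subsets of $S$, we find $T_1,\dots,T_m$ with $m^{-1}\sum_a\EE\Delta(T_a)\le\Delta_t$. The variables $\Delta(T_a)$ are independent. If $\Delta_t>0$, Markov's inequality and the arithmetic--geometric mean inequality give
\begin{equation}\label{goodT}
\PP\big(\Delta(T_a)>e\Delta_t\text{ for all }a\big)\le\prod_{a=1}^m\frac{\EE\Delta(T_a)}{e\Delta_t}\le e^{-m}.
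\end{equation}
If $\Delta_t=0$, this probability is zero.

\medskip\noindent\textbf{Localizing inside the egonet:}
Fix $a$, write $T=T_a$, and condition also on the pairs in (A4) for $i\in T$. This fixes $\cN_T$. The egonet of $T$ contains the clique $S\setminus T$, of size $k-t\ge k/2$. By (A4), the remaining vectors $h_i$, restricted to $\cN_T\setminus S$, satisfy (A1)--(A3) in this egonet with $2r_j$ in place of $r_j$.

Suppose that $\Delta(T)\le e\Delta_t$. Take $\cH=\{j\in\cN_T\setminus S:r_j>1\}$ and $\theta=2\rho$. Both $\sum_{j\in\cN_T\setminus S}2r_j$ and $\theta|\cH|$ are at most $2e\Delta_t\le2ek^2/C^2$. Together with \eqref{logk}, this verifies the hypotheses of Lemma \ref{lem:base} in the egonet, for large $C$. Algorithm \ref{alg} then adds $T\cup(S\setminus T)=S$ to $\cL_t$, except with conditional probability
\[
\gamma=e^{-\eps^2k/36}+k^2(2/3)^{k/12-1}+e^{-k/(192\rho)} .
\]
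By \eqref{goodT} and a union bound over $a$, we get $\PP(S\notin\cL_t)\le e^{-m}+m\gamma$. Since $k/(2t)\le m\le k$, inequality \eqref{logk} shows that this is at most $Ce^{-ck/(\rho+t)}$. \qed

\subsection{Proof of Theorems \ref{thm:detect} and \ref{thm:local}}

\subsubsection*{Under $H_0$}
A fixed set $K$ is a clique with probability at most $e^{-\mathcal I(K)}$. Every member of $\cL_t$ is a clique, so the rejection probability is at most
\[
\sum_{s\ge2}\binom ns n^{-2s}\le\sum_{s\ge2}\frac{n^{-s}}{s!}\le n^{-2}.
\]

\subsubsection*{Under $H_1$}
Use \eqref{odds}, with $\cF$ generated by the background. Then $r_j\le p/q$, so $\rho\le1/q$, $r_j/(1+r_j)\le p$ and $r_j^+\le p/q$. Also $r_j^+\le\rho r_j$ and $\sum_jr_j\le\bar\delta_S/q$. Consequently
\[
\Delta_t\le p^t\min\{np/q,\ \bar\delta_S/q^2\},
\]
and \eqref{cond:ind} implies \eqref{cond:main}. Theorem \ref{thm:main} gives $\PP(S\in\cL_t)\ge1-\beta$. On this event the test rejects, provided that $\mathcal I(S)\ge2k\log n$.

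Now suppose that all entries of $P$ are at most $p$, and that $p^{(k-1)/2}\le n^{-3}$. At most $n^{2y}$ sets of size $k$ have exactly $y\ge1$ nodes outside $S$. Each contains $y(k-y)+\binom y2\ge y(k-1)/2$ pairs that are not planted. So a $k$-clique other than $S$ exists with probability at most
\[
\sum_{y\ge1}\big(n^2p^{(k-1)/2}\big)^y\le2/n .
\]
If there is none, $S$ is the unique largest clique of the network. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

Define $h_i$ by \eqref{odds} from the cut before any deletions. As in the preceding proofs, \eqref{cond:approx} and \eqref{cond:base} hold with $\cH=\{j:r_j>1\}$ and $\theta=\rho\le1/q$. For each fixed $G\in\mathcal G$, let $\Phi_G$ be the quantity \eqref{Phi} for the background $G$. By \eqref{EPhi}, $\EE\Phi_G\le\eps k^2$.

Every $W\in\cX^0$ has nonnegative entries and row sums at most $\ell$, so $\|W\|\le\ell$. It follows that $\Phi_G$ is a convex, $3\sqrt{k\ell}$-Lipschitz function of $(h_{ij})$. As a function of the cut indicators, it is convex and $(3\sqrt{k\ell}/q)$-Lipschitz. Lemma \ref{lem:convex} gives
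\[
\PP(\Phi_G>2\eps k^2)\le\exp(-\eps^2q^2k^2/36).
\]
Suppose that $\log|\mathcal G|\le\eps^2q^2k^2/72$. Then $\Phi_G\le2\eps k^2$ for all $G\in\mathcal G$, except with probability $\exp(-\eps^2q^2k^2/72)$. Inequalities \eqref{err2} and \eqref{Phi} are deterministic consequences of (A1). So, on this event, the conclusion of Theorem \ref{thm:approx} holds for every choice of the adversary.

The events used to prove \eqref{light} and \eqref{heavy} depend only on the vectors $h_i$, and the rest of the proof of Lemma \ref{lem:base} is deterministic. Since $qk\ge1$, the total failure probability is at most $Ce^{-cqk}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{The construction:}
Put $m=n/\kappa=8L\kappa$. Give each node $j$ independent uniform labels $z_j^1,\dots,z_j^L\in[m]$, and join two nodes if their labels agree in some coordinate. Each of the $Lm$ classes $C_{ab}=\{j:z_j^a=b\}$ is a clique. Choose $(a_0,b_0)$ uniformly and independently of the labels, and let $S=C_{a_0b_0}$.

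Let $\cF$ be generated by $a_0$, $b_0$, $S$ and the labels of the nodes outside $S$. Let $\mathcal E\in\cF$ be the event that $\kappa/2\le|S|\le2\kappa$ and that $|C_{ab}\setminus S|\le2\kappa$ for all $a,b$. Each class size is binomial with mean $\kappa$, so Chernoff bounds and a union bound give $\PP(\mathcal E)\to1$. The distribution in the theorem is that of $(S,A)$ given $\mathcal E$.

\medskip\noindent\textbf{Checking the assumptions:}
Given $\cF$, the labels $z_i^a$ with $i\in S$ and $a\ne a_0$ are independent and uniform. Put $\mu=(L-1)/m\le1/2$ and
\[
h_{ij}=\frac1{1-\mu}\Big(\sum_{a\ne a_0}1\{z_i^a=z_j^a\}-\mu\Big),\qquad i\in S,\ j\in S^c .
\]
A cut edge must come from a coordinate $a\ne a_0$, which gives (A1). Conditions (A2) and (A4) follow from the independence of the labels. For $x\in\real^{S^c}$, on $\mathcal E$ we have
\[
\EE\big((h_i^\top x)^2\mid\cF\big)\le4\sum_{a\ne a_0}\frac1m\sum_{b=1}^m\Big(\sum_{j\in C_{ab}\setminus S}x_j\Big)^2\le\frac{8L\kappa}m\|x\|^2=\|x\|^2 .
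\]
This is (A3) with $r_j=1$.

\medskip\noindent\textbf{Conclusion:}
First consider the distribution without conditioning on $\mathcal E$. Two classes with different indices coincide with probability at most $(1-1/m)^n\le e^{-\kappa}$. So all $Lm$ classes are distinct with probability $1-o(1)$. In that case, given all the labels, $S$ is uniform among $Lm$ different sets. A list of at most $Bm$ sets computed from $A$ therefore contains $S$ with probability at most $B/L+o(1)$. Conditioning on $\mathcal E$ changes this probability by $o(1)$. \qed

\end{document}
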